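# Sum Estimation and Exact Sampling via Similarity Search, for Every Query

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density estimates and softmax normalizers over $n$ objects can be estimated from $O(\log n)$ results of a similarity search. The reductions that achieve this draw their randomness when the search indexes are built, so they only cover queries chosen independently of the indexes. The best known black-box reduction that covers every query retrieves $\Theta(\sqrt n)$ objects. We determine the cost of the stronger guarantee. If an object is stored in $\rho$ indexes on average, the optimal number of retrieved objects is $n^{1/\Lambda_\rho}$ up to polylogarithmic factors, where $\Lambda_\rho=\sqrt{3\rho}+O(1)$ is the value of an explicit covering problem. One, two and three copies give $n^{1/2}$, $n^{1/3}$ and $n^{2/7}$. With $O(\log^2 n)$ copies, we obtain relative error $\epsilon$ from $O(\log n\log\log n+\epsilon^{-2})$ retrieved objects, and exact, independent samples from $O(\log^2 n)$ retrieved objects each. No bound depends on the dimension or on the number of adaptive queries. As a consequence, independent weighted range sampling reduces to range emptiness for every set system.

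## 1 Introduction

Vector similarity search returns the objects in a set $X$ with the highest scores $f(x,q)$ for a query $q$. Many tasks need the total $F=\sum_{x\in X}f(x,q)$ instead, or a sample from $f/F$. Examples include kernel density estimation (KDE), softmax layers, and counting the vectors in a ball. Because search systems are highly optimized, it is attractive to solve these tasks with search as a black box.

Mussmann et al. (2017) did so with $O(\sqrt n)$ retrieved objects. Mussmann et al. (2026) reduced this to $O(\epsilon^{-2}\log n)$ by assigning objects to random levels and indexing each level. Zharkov et al. (2026) improved the bound to $O(\log n+\epsilon^{-2})$.

The logarithmic methods have a weaker guarantee. The $\sqrt n$ method uses new random bits for each query, so it is correct for every query and its samples are independent. The logarithmic methods succeed with high probability over the *indexes*. A repeated query gets the same error, and nothing is promised for a query that depends on earlier answers. Such queries are the normal case in gradient descent and in autoregressive generation.

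In this work, we ask whether the guarantee of the first method is possible at the cost of the second. The answer depends on how many indexes hold each object. Our contributions are as follows:

- Determine the optimal retrieval cost for every number of copies, up to polylogarithmic factors (Theorem 3.2). In particular, no method that stores each object once improves polynomially on $\sqrt n$.
- Give an estimator for every query whose cost is within a $\log\log n$ factor of the best known cost for a fixed query (Theorem 3.7a).
- Give an exact sampler with cost $O(\log^2 n)$ in place of $O(\sqrt n)$ (Theorem 3.7b).
- Reduce independent weighted range sampling to range emptiness (Corollary 4.1).

Section 2 gives the setting, and Section 3 the algorithms and their analysis. Section 4 gives applications. Sections 5 and 6 cover related work and limitations.

## 2 Setting

Let $|X|=n$ exceed a large absolute constant, and let $L=\lceil\log_2 n\rceil$. We identify a query with an unknown function $f:X\to\mathbb R_{\ge0}$. Its values in sorted order are $f_1\ge\dots\ge f_n$, and their sum is $F$.

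A *layout* is a family of subsets of $X$, called *buckets*, each with its own search index. Its *replication* is $\frac1n\sum_S|S|$. A call $\mathrm{Top}_k(S)$ costs $k$. It returns the $\min(k,|S|)$ elements of $S$ with the largest values, in order and with their values. Ties are broken by a fixed order on $X$. Evaluating one $f(x)$ costs $1$. An algorithm may be adaptive and randomized, but has no other access to $f$.

Let $Q^*(n,\rho)$ be the least integer $Q\ge1$ for which some layout of replication at most $\rho$ and some algorithm satisfy the following: **for every $f$**, the expected cost is at most $Q$, and the output lies in $[F/2,2F]$ with probability at least $2/3$. The layout is fixed, and probabilities refer only to the coins tossed at query time.

We use three simple tools.

**Listing.** For a set $A=\{x:f(x)>\theta\}$, the *load* of a bucket is $\ell(S)=|S\cap A|$. A call with $k=\lfloor t\rfloor+1$ tests whether $\ell(S)\le t$, and lists $S\cap A$ if so. Doubling $k$ lists $S\cap A$ at cost $O(1+\ell(S))$.

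**Slicing.** Given thresholds $f_1=\theta_0\ge\theta_1\ge\dots\ge\theta_J$, define
$$A_j=\{x:f(x)>\theta_j\},\qquad g_j(x)=\frac{f(x)}{\theta_{j-1}}\,\mathbf 1[\theta_j<f(x)\le\theta_{j-1}].$$
Then $0\le g_j\le1$, and $f(x)=\sum_{j=1}^J\theta_{j-1}g_j(x)$ whenever $f(x)>\theta_J$.

**Median of means.** An unbiased estimate with variance at most $V$ and expected cost at most $C$ gives additive error $a$, with failure probability $\delta\le1/2$, at worst-case cost $O(C(1+V/a^2)\log(1/\delta))$. We take the median of group means, and abandon any group that exceeds 20 times its expected cost bound.

## 3 Method & Analysis

Four supporting statements are proved in Appendix A.

### 3.1 The optimal exponent

Suppose the budget is $Q$, with $n=Q^\lambda$, and the sum is carried by $Q^u$ elements. A partition into $Q^m$ buckets helps only if $|u-m|\le1$. Finer buckets are almost all empty of these elements, and coarser ones are too expensive to list. The amount of help turns out to be $w(u-m)$, where
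$$w(z)=\begin{cases}1&-1\le z\le0,\\ 1-z&0\le z\le1,\\ 0&\text{otherwise.}\end{cases}$$

For an integer $\rho\ge1$, call $\lambda\ge2$ *feasible* if there are reals $m_1=1,m_2,\dots,m_\rho$ with
$$\sum_{i=1}^\rho w(u-m_i)\ \ge\ \lambda-u\qquad\text{for all }1<u<\lambda-1.\tag{1}$$
Let $\Lambda_\rho$ be the supremum of the feasible $\lambda$. Moving any $m_i$ to the nearest point of $[1,\lambda-1]$ preserves (1).

**Proposition 3.1.** $\Lambda_1=2$, $\Lambda_2=3$, $\Lambda_3=7/2$, and $\sqrt{3\rho}-3\le\Lambda_\rho\le\sqrt{3\rho}+2$ for all $\rho$.

**Theorem 3.2.** For every integer $\rho\ge1$, which may depend on $n$,
$$\frac{n^{1/\Lambda_\rho}}{32L^9}\ \le\ Q^*(n,\rho)\ \le\ n^{1/\Lambda_\rho}L^{O(1)}.$$
The upper bound extends to relative error $\epsilon$ with an extra factor $\epsilon^{-2}$. The lower bound also holds for sampling from $f/F$ within total variation distance $1/3$.

As an example, for any budget $Q=n^{o(1)}$ that grows faster than every power of $L$, the least sufficient replication is $(\frac13+o(1))(\log n/\log Q)^2$.

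The proof occupies the next two subsections. We may assume $\rho\le L^2$, since $n^{1/\Lambda_\rho}\le2$ from $\rho=L^2$ onward.

### 3.2 Constructing an estimate from $\rho$ partitions

Choose a feasible $\lambda$ with $R:=n^{1/\lambda}\le2n^{1/\Lambda_\rho}$, and $m_i\in[1,\lambda-1]$ satisfying (1). The layout consists of $\rho$ partitions of $X$. Partition $i$ has $M_i=\lceil R^{m_i}\rceil$ buckets, some possibly empty.

**Lemma 3.3.** The partitions can be chosen so that the following holds. Let $I\subseteq[\rho]$ be nonempty, and for $i\in I$ let $\mathcal T_i$ be a nonempty set of buckets of partition $i$. Then the number of elements that lie in a bucket of every $\mathcal T_i$ is at most
$$6n\prod_{i\in I}\frac{|\mathcal T_i|}{M_i}+3L\sum_{i\in I}|\mathcal T_i|.$$

A query may crowd its large values into a few buckets, so counting in random buckets has high variance. We therefore count each element only in its least crowded bucket.

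**Lemma 3.4.** Suppose we are given $\theta$ and $K\ge1$ such that $A=\{f>\theta\}$ has $|A|\le K$. Let $g(x)\in[0,1]$ be a known function of $f(x)$. Then $\sum_{x\in A}g(x)$ has an unbiased estimate with variance $O(\rho LK^2)$ and expected cost $O(\rho^3LR)$.

*Proof.* If $K\le R$, list all buckets of partition 1. If $K\ge n/R$, use $\lceil R\rceil$ uniform elements, which gives variance at most $n|A|/R\le K^2$.

Otherwise let $\mu_i=K/R^{m_i}$ and $I=\{i:1/R\le\mu_i\le R\}$. We use only the partitions in $I$. Define
$$p_i=\max(1,\mu_i)/R,\qquad \kappa_i=\mu_i/p_i=R\min(1,\mu_i)\in[1,R].$$
Write $\kappa_S=\kappa_i$ for a bucket $S$ of partition $i$. Condition (1) at $u=\log_RK$ says that $\prod_{i\in I}p_i\le K/n<1$. In particular, $I$ is nonempty.

We claim that every $B\subseteq A$ satisfies
$$|B|\le4Lz,\qquad\text{where }z=\sum_{S:\,S\cap B\ne\emptyset}\kappa_S.\tag{2}$$
This is clear if $z>K$ or $B=\emptyset$. Otherwise let $\mathcal T_i$ be the buckets of partition $i$ that meet $B$. Then $|\mathcal T_i|/M_i\le z/(\kappa_iR^{m_i})=p_iz/K$. Lemma 3.3 gives $|B|\le6n(z/K)\prod_Ip_i+3Lz\le4Lz$.

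For $x\in A$, let $\nu(x)=\min_{S\ni x}\ell(S)/\kappa_S$, and call the first minimizing bucket the *home* of $x$. Every bucket that meets $\{x:\nu(x)>t\}$ has $\ell(S)/\kappa_S>t$. Applying (2) to this set and integrating over $t>0$ gives
$$\sum_{x\in A}\nu(x)\le4L\sum_S\ell(S)\le4\rho LK.\tag{3}$$

The estimate selects each bucket $S$ independently with probability $\kappa_S/K$ and lists $S\cap A$. It retains each listed element independently with probability $1/\kappa_S$. A retained $x$ contributes $Kg(x)$ if $S$ is its home. Each pair $(x,S)$ is retained with probability $1/K$, so the estimate is unbiased.

Let $a_S\le\ell(S)$ be the number of elements with home $S$. Different buckets contribute independently, and the second moment for $S$ is at most $K(a_S+a_S^2/\kappa_S)$. Since $\sum_Sa_S^2/\kappa_S\le\sum_x\nu(x)$, the variance bound follows from (3).

Listing has expected cost $\sum_i(\kappa_i/K)\,O(M_i+K)=O(\rho R)$. To find the home of $x$, test $\ell(S)\le t\kappa_S$ on all its buckets for $t=1,2,4,\dots$ until some test passes. This costs $O(\rho R(1+\nu(x)))$, and is done at most $\rho/K$ times in expectation. Summing with (3) gives the cost bound. ∎

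*Proof of the upper bound in Theorem 3.2.* Assume $1/n\le\epsilon\le1/2$, since for smaller $\epsilon$ we can scan $X$. Find $f_1$ by calling $\mathrm{Top}_1$ on each bucket of partition 1, and return $0$ if $f_1=0$. Slice with $\theta_j=2^{-j}f_1$ and $J=\lceil\log_2(2n/\epsilon)\rceil$. The omitted elements contribute at most $\epsilon F/2$. A geometric series gives $\sum_j|A_j|\theta_{j-1}\le4F$.

For each $j$, start with $K=n$ and estimate $|A_j|$ to within $K/8$. While the estimate is at most $3K/8$ and $K\ge2$, halve $K$ and repeat. If the estimates are accurate, then $|A_j|\le K$ throughout and $K\le4|A_j|$ at the end. Now estimate $\sum_xg_j(x)$ to within $\epsilon K/32$. After weighting by $\theta_{j-1}$, these errors total at most $\epsilon F/2$.

There are $O(L^2)$ estimates. We obtain each from Lemma 3.4 and the median of means, with failure probability $L^{-3}$. ∎

### 3.3 Matching lower bound

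Fix a layout of replication at most $\rho$ and a valid estimator or sampler with expected cost at most $Q$. Add all singletons as buckets, so that evaluations become calls. There are at most $(\rho+1)n\le n^2$ nonempty buckets.

For a set $A$ of size $K\ge1$, run the algorithm on $f^A=2\cdot\mathbf 1_A$. Let $h_S$ be the probability that it calls $\mathrm{Top}_k(S)$ with some $k>|S\cap A|$. Then
$$\sum_Sh_S(1+|S\cap A|)\le Q.\tag{4}$$

**Lemma 3.5.** Every $B\subseteq X\setminus A$ of size $10K$ satisfies $\sum_{S:\,S\cap B\ne\emptyset}h_S\ge1/6$.

*Proof.* Run the algorithm with the same coins on $f^A$ and on $f^A+\mathbf 1_B$. The runs agree until there is a call with $S\cap B\neq\emptyset$ and $k>|S\cap A|$. So the sum bounds the total variation distance between the outputs.

The two totals are $2K$ and $12K$, so this distance is at least $1/3$ for an estimator. The two targets give $B$ mass $0$ and $5/6$, so it is at least $1/6$ for a sampler. ∎

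Set $\eta=L^{-4}$, $P=16L^5Q$ and $P'=2P/\eta=32L^9Q$. We must show that $\lambda:=\log_{P'}n\le\Lambda_\rho$, and may assume $\lambda>2$. Define
$$\phi_P(\mu)=P^{-w(\log_P\mu)}=\begin{cases}\max(1,\mu)/P&1/P\le\mu\le P,\\1&\text{otherwise.}\end{cases}$$

**Lemma 3.6.**

(a) All but $200\eta n+10$ elements lie in a bucket of size at least $n/P$.

(b) For each integer $K$ with $P\le K<n/P$, all but $422\eta n$ elements $x$ satisfy
$$\prod_{S\ni x}\phi_P(K|S|/n)\le\frac{K}{\eta n}.\tag{5}$$

*Proof.* In both parts, write $\mu_S=K|S|/n$ and call $S$ *small* if $\mu_S<1/P$. Let $\alpha(x)$ be the sum of $h_S$ over the small buckets containing $x$.

(a) Take $K=1$ and any $A$. By (4), $\sum_x\alpha(x)\le Qn/P\le\eta n$. So at most $200\eta n$ elements have $\alpha(x)>1/200$. If ten of the other elements outside $A$ lay only in small buckets, they would violate Lemma 3.5.

(b) Let $A$ be a uniform $K$-subset. If $\mu_S\ge16L$, the Chernoff bound for sampling without replacement gives $\Pr(|S\cap A|\le\mu_S/2)\le e^{-2L}<n^{-2}$. We can therefore fix $A$ with $1+|S\cap A|\ge\max(1,\mu_S)/(16L)$ for all $S$. Then (4) gives
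$$\sum_Sh_S\max(1,\mu_S)\le\eta P.\tag{6}$$

Let $\beta(x)=\sum_{S\ni x}h_S$. By (6), $\sum_xK\alpha(x)\le\eta n$ and $\sum_x\beta(x)\le\eta Pn/K\le\eta n$. So all but $400\eta n$ elements have $K\alpha(x)+\beta(x)\le1/200$. Let $Y$ be the set of such elements that violate (5), and suppose $|Y|\ge22\eta n$.

Mark each non-small bucket independently with probability $\phi_P(\mu_S)$, which is at most $\max(1,\mu_S)/P$. Let $\Delta$ be the sum of $h_S$ over the marked buckets, so $\mathbb E\Delta\le\eta$. Let $H$ be the set of $x\in Y$ whose non-small buckets are all marked. For $x\in Y$,
$$\Pr(x\in H)>\frac K{\eta n},\qquad \mathbb E[\Delta\mid x\in H]\le\beta(x)+\eta\le\frac1{100}.$$
Markov's inequality now gives
$$\mathbb E\big[\,|H|\cdot\mathbf 1[\Delta\le1/50]\,\big]\ge\frac{|Y|K}{2\eta n}\ge11K.$$
Fix a marking with $\Delta\le1/50$ and $|H|\ge11K$, and take $B\subseteq H\setminus A$ of size $10K$. Every bucket that meets $B$ is marked or small. Hence
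$$\sum_{S:\,S\cap B\ne\emptyset}h_S\le\Delta+\sum_{x\in B}\alpha(x)\le\frac1{50}+\frac1{20},$$
which contradicts Lemma 3.5. ∎

*Proof of the lower bound in Theorem 3.2.* At least $n/(\rho+1)$ elements lie in at most $\rho$ of the original buckets. Part (a), together with part (b) for all powers of two, excludes only $O(n/L^3)$ elements. Since $\rho\le L^2$, some $x$ lies in at most $\rho$ original buckets and is never excluded. Its added singleton contributes a factor $1$ to (5), and we ignore it.

Let $1<u<\lambda-1$ and $K'=(P')^u$. Take the power of two with $K\le K'<2K$. Then $P\le K<n/P'$, so (5) applies and its right side is below $1$. At least one factor is therefore below $1$.

Each such factor has $1/P\le K|S|/n<P$, and so $\phi_{P'}(K'|S|/n)\le\eta\,\phi_P(K|S|/n)$. Since $\phi_{P'}\le1$ always,
$$\prod_{S\ni x}\phi_{P'}(K'|S|/n)\le K'/n.$$
Taking logarithms gives (1) with $m_S=\log_{P'}(n/|S|)$. By part (a), some $m_S$ is at most $1$, and we may move it to $1$. So $\lambda$ is feasible. ∎

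### 3.4 Estimating at nearly logarithmic cost

At the high-replication end of the trade-off, we can remove most logarithmic factors and also sample exactly.

**Theorem 3.7.** For every integer $1\le r\le L$, there is a layout of replication $1+24\lceil L/r\rceil^2$ with the following guarantees for every $f$.

(a) For $\epsilon,\delta\in(0,1/2]$, we can estimate $F$ to relative error $\epsilon$ with probability $1-\delta$, at worst-case cost
$$O\big(4^r\,(L\log(L/\delta)+\epsilon^{-2}\log(1/\delta))\big).$$

(b) We can report that $F=0$, or else output each $x$ with probability exactly $f(x)/F$, at expected cost $O(4^rL^2)$. For $r=1$, the expected time outside the oracle is $O(L^2)$ on a real RAM.

Taking $r=1$ gives the bounds in the abstract. Now take $4^r=\Theta(Q/L^2)$ and compare with Theorem 3.2. For $L^3\le Q\le n^{o(1)}$, replication $\Theta((\log n/\log Q)^2)$ is necessary and sufficient for exact sampling at cost $Q$.

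**The layout.** Let $D=24\lceil L/r\rceil$. Index $X$ itself. For each $b\in\{r,2r,\dots,r\lceil L/r\rceil\}$, add $D$ independent random partitions into $32\cdot2^{b+r}$ buckets each. *Level* $j\in[L]$ uses the partitions with $b=r\lceil j/r\rceil$. From now on, $M_j$ is the number of buckets in one partition of level $j$, so $2^j\le M_j\le32\cdot4^r2^j$.

**Lemma 3.8.** With probability $1-O(L/n)$, for all $j$, every set $B$ with $|B|\le2^j$ meets at least $\frac78D|B|$ buckets of level $j$.

*Proof.* Reveal the $D|B|$ bucket choices one at a time. Each repeats an earlier bucket with conditional probability at most $2^{-r}/32$. The probability of at least $c=D|B|/8$ repeats is at most $\binom{8c}{c}(2^{-r}/32)^c\le2^{-rc}\le n^{-3|B|}$. Take a union bound over $B$ and $j$. ∎

Fix such a layout. Dropping one choice loses at most one bucket, so for $|B|\le2^j$:

> (∗) If each $x\in B$ picks $D/2$ of its level-$j$ buckets, then at least $\frac38D|B|$ distinct buckets are picked.

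One call on $X$ gives $f_1$, and we assume $f_1>0$. Call thresholds $f_1=\theta_0\ge\dots\ge\theta_L=0$ *good* if $|A_j|\le2^j$ for all $j$ and $\sum_{j=1}^L2^j\theta_{j-1}\le20F$.

**Lemma 3.9.** For $\gamma\le1/2$, at cost $O(4^rL\log(L/\gamma))$ we can compute thresholds that are good with probability $1-\gamma$. The values $\theta_0,\dots,\theta_{L-1}$ always lie in the grid $\{2^{-a}f_1:a=0,\dots,L\}$.

Let $W=\sum_jM_j\theta_{j-1}$. For good thresholds, $W\le640\cdot4^rF$. At level $j$, loads refer to $A_j$. For $x\in A_j$, let $\operatorname{med}(x)\ge1$ be the $(D/2)$-th smallest load among its $D$ buckets.

**Lemma 3.10.** If $|A_j|\le2^j$, then $\sum_{x\in A_j}\operatorname{med}(x)\le\frac83|A_j|$.

*Proof.* Let $B_t=\{x:\operatorname{med}(x)\ge t\}$. By (∗), at least $\frac38D|B_t|$ buckets have load at least $t$. Sum over integers $t\ge1$ and use $\sum_S\ell(S)=D|A_j|$. ∎

**Algorithm 1: Estimate**

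1. Choose level $j$ with probability $M_j\theta_{j-1}/W$, then one of its $DM_j$ buckets $S$ uniformly. List $S\cap A_j$.
2. For each listed $x$, draw independent uniform buckets $S_1,S_2,\dots$ among its $D$ buckets. Stop at the first $\sigma$ with $\ell(S_\sigma)\le(3/2)^\sigma$.
3. Set $\omega(x,S)=\#\{1\le t\le\sigma:\ell(S)\le(3/2)^t\}$.
4. Return $E=W\sum_{x\in S\cap A_j}g_j(x)\,\omega(x,S)$.

*Proof of Theorem 3.7(a).* Let $q_t$ be the fraction of the buckets of $x$ with load at most $(3/2)^t$. Then
$$\frac1D\sum_{S\ni x}\mathbb E\,\omega(x,S)=\sum_t\Pr(\sigma\ge t)\,q_t=\sum_t\Pr(\sigma=t)=1.$$
Hence $\mathbb E[E]=\sum_j\theta_{j-1}\sum_xg_j(x)=F$, whether or not the thresholds are good.

Now assume they are good. Once $(3/2)^t\ge\operatorname{med}(x)$, each draw stops with probability at least $1/2$. So $\mathbb E(3/2)^\sigma=O(\operatorname{med}(x))$. Step 2 costs $O((3/2)^\sigma)$, and each $x\in A_j$ is listed with probability $1/M_j$ given $j$. By Lemma 3.10, the expected cost is $O(1)$.

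If $\omega=\omega(x,S)\ge1$, then $\ell(S)\le(3/2)^{\sigma-\omega+1}$. Therefore $\ell(S)\,\omega^2=O((3/2)^\sigma)$. By Cauchy–Schwarz and Lemma 3.10,
$$\mathbb E[E^2\mid j]\le\frac{W^2}{DM_j}\sum_S\sum_{x\in S\cap A_j}\mathbb E\big[\ell(S)\,\omega(x,S)^2\big]=O\!\left(\frac{W^22^j}{M_j}\right).$$
Averaging over $j$ gives $\mathbb E[E^2]=O(WF)=O(4^rF^2)$. Apply Lemma 3.9 and the median of means, each with failure probability $\delta/2$. ∎

### 3.5 Exact sampling

An exact sampler must give the right probability even to an element whose buckets are all crowded. We reach such elements by a short random walk.

Fix a level $j$ and write $D'=D/2$. The $D'$ least loaded buckets of $x\in A_j$ are *active* for $x$, with ties broken by partition number. Testing $\ell\le t$ on all $D$ buckets for $t=1,2,4,\dots$ finds them at cost $O(D\operatorname{med}(x))$. The *chain* of $S$ is the list, in oracle order, of the elements of $S\cap A_j$ for which $S$ is active.

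**Algorithm 2: Trial** (with a horizon $T$)

1. Choose $j$ and $S$ as in Algorithm 1. Start at the first element of the chain of $S$, or fail if it is empty.
2. Choose $t$ uniformly from $\{0,\dots,T-1\}$ and take $t$ steps. In each step, stay in place with probability $1/2$. Otherwise choose a uniform active bucket of the current element and move to the next element of its chain. Fail if there is none.
3. Return the current element $x$ with probability $g_j(x)$, and otherwise fail.

Let $D'N(x,y)$ be the number of chains in which $y$ directly follows $x$, and let $D's(y)$ be the number that begin with $y$. The walk starts at $y$ with probability $s(y)/(2M_j)$, and its transition matrix is $U=(\mathrm{Id}+N)/2$.

Each $y\in A_j$ lies in exactly $D'$ chains, and in each it is either first or has a predecessor. So, as row vectors,
$$s+\mathbf 1N=\mathbf 1,\qquad\text{and hence}\qquad\sum_{t<T}sU^t=2(\mathbf 1-\mathbf 1U^T).\tag{7}$$
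If $f(x)>0$, exactly one level has $g_j(x)>0$. Let $e_x=(\mathbf 1U^T)(x)\ge0$ at that level. By (7), for any thresholds,
$$\Pr(\text{the trial returns }x)=\frac{M_j\theta_{j-1}}W\cdot\frac{1-e_x}{TM_j}\cdot g_j(x)=\frac{(1-e_x)f(x)}{TW}.\tag{8}$$

**Lemma 3.11.** If $|A_j|\le2^j$, then $\|vU\|_2^2\le\frac{15}{16}\|v\|_2^2$ for every $v$. In particular, $e_x\le\sqrt n\,(15/16)^{T/2}$.

**Lemma 3.12.** For good thresholds, a trial has expected cost $O(D)$.

*Proof.* Fix $j$. A *search* is either a start in a bucket $S$ or a departure from an element $x$ through an active bucket $S$. It lists $S\cap A_j$ and scans forward, from the beginning or from just after $x$. It computes the active buckets of each scanned element, until it finds a member of the chain.

By (7), the expected number of departures from $x$ is at most $\frac1{2M_j}\sum_{t\ge0}(sN^t)(x)\le\frac1{2M_j}$. So each particular search is performed at most $1/(DM_j)$ times in expectation.

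We now add up the costs of all possible searches. Listing costs $O(DM_j)$ over all starts. It costs $O(D\sum_x\operatorname{med}(x))$ over all departures, because an active bucket of $x$ has load at most $\operatorname{med}(x)$. Each pair $(y,S)$ with $y\in S\cap A_j$ is scanned by exactly one search, so scanning costs $O(D^2\sum_y\operatorname{med}(y))$. By Lemma 3.10, the total is $O(D^2M_j)$. Dividing by $DM_j$ gives the result. ∎

*Proof of Theorem 3.7(b).* Let $\pi=f/F$ and $\gamma=n^{-c}$, for a constant $c$ fixed below. Choose $T=O(L)$ so that $e_x\le\gamma$ for good thresholds.

The *fast sampler* computes thresholds with failure probability $\gamma$, runs up to $n^3$ trials, and returns the first success. If all fail, it returns the top element $x_1$, which has $\pi(x_1)\ge1/n$. Let $\hat\pi$ be its output distribution.

For good thresholds, (8) shows that a trial succeeds with probability $\Omega(4^{-r}/L)$. The expected cost is then $O(4^rL^2)$ by Lemmas 3.9 and 3.12. The first success is $x$ with probability at most $\pi(x)/(1-\gamma)$. Since $4^r\le4n^2$, all trials fail with probability at most $\gamma$.

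For arbitrary thresholds, $W\ge f_1\ge F/n$. By (8), the output is then $x$ with probability at most $(n^4+n)\pi(x)$. Combining the two cases,
$$\hat\pi\le(1+\zeta)\pi\quad\text{pointwise},\qquad\zeta=2n^4\gamma.$$

Our sampler runs the fast sampler with probability $1-\zeta$. Otherwise it evaluates all of $f$, computes $\hat\pi$, and samples from $(\pi-(1-\zeta)\hat\pi)/\zeta$. This is a probability distribution, and the resulting mixture is exactly $\pi$.

It remains to bound the work in the rare cases. The thresholds form a monotone sequence on a grid of $L+1$ values, so there are at most $4^L\le4n^2$ possibilities. The probability of each is a product of differences of binomial tails (Appendix A.3). Given the thresholds, (8) is computed with $T$ matrix–vector products per level.

Thus computing $\hat\pi$ takes time $O(n^{c_0})$, for a constant $c_0$ independent of $c$. So does the fast sampler in the worst case. With $c=c_0+4$, bad thresholds and the correction add $O(1)$ in expectation. For $r=1$, with the buckets of each element stored in a table, the remaining expected work is $O(L^2)$ for the thresholds and $O(L)$ per trial. ∎

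## 4 Applications

**Adaptive KDE, softmax and counting.** For radial kernels that decrease with distance, for softmax scores, and for ball counting, top-$k$ is a nearest neighbor or inner product search on the original vectors. Theorem 3.7 gives one layout for all bandwidths, temperatures and radii. Each query uses new coins, so its guarantee holds conditionally on the layout and on all earlier answers. For instance, a Markov chain with softmax transitions can be simulated exactly, for any number of steps, at expected cost $O(\log^2n)$ per step.

**Independent range sampling.** Here the elements have positive weights and a query is a range. The task is to draw an element of the range in proportion to its weight, independently of all earlier answers.

**Corollary 4.1.** Suppose that any $m$ elements of a set system can be stored in space $\mathsf S(m)\ge m$ so that emptiness of every range is decided in time $\mathsf T(m)\ge1$. Assume $\mathsf S(m)/m$ and $\mathsf T(m)$ are nondecreasing. Then exact independent weighted range sampling is possible in space $O(\mathsf S(n)\log^3n)$, with expected time $O(\mathsf T(n)\log^3n)$ per sample.

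*Proof.* Let $f(x)$ be the weight of $x$ if it is in the range, and $0$ otherwise. Use Theorem 3.7(b) with $r=1$. In each bucket, build a balanced binary tree on the elements sorted by weight, with an emptiness structure at every node. A depth-first search finds the $k$ heaviest elements in the range with $O(kL)$ emptiness queries. If there are fewer than $k$, pad the answer with elements of value $0$. ∎

A sampler also decides emptiness, so the two problems are equivalent up to polylogarithmic factors.

## 5 Related Work

**Sums from top-$k$ search.** Mussmann et al. (2017) estimate and sample for every query at cost $O(\sqrt n)$. They were motivated by the correlated samples of the fixed-noise method of Mussmann and Ermon (2016). The estimators of Mussmann et al. (2026) and Zharkov et al. (2026) have replication at most one and treat a fixed query. Zharkov et al. also trade retrieval against the *number* of indexes, and reach cost $O(\epsilon^{-2})$ for softmax by appending a random coordinate to each vector. For attention, they prove lower bounds of $\Omega(\sqrt n/\epsilon)$ with one index and $\Omega(\log n/\log\log n+\epsilon^{-2})$ in general. Our lower bound allows any number of indexes, and is polynomial for every constant replication.

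**Adaptive queries.** General methods for adaptive queries pay about the square root of the number of queries, or a dimension factor from a union bound (Cherapanamjeri and Nelson, 2020; Cherapanamjeri et al., 2023). Theorem 3.7 pays neither.

**Range sampling.** Hu et al. (2014) introduced independent range sampling, and Tao (2022) surveys it. The closest result to Corollary 4.1 is by Afshani and Phillips (2019). They reduce weighted sampling to range maximum together with a second structure that already samples from a near-superset of the range. Corollary 4.1 needs no such structure. Aronov and Har-Peled (2008) reduce approximate counting to emptiness, with randomness drawn during preprocessing.

**Techniques.** Stockmeyer (1985) and Ron and Tsur (2016) study counting with restricted families of subset queries. The use of an expander to move randomness to query time appears in Buhrman et al. (2002). The random marking in Lemma 3.6 adapts the degree lower bound for dispersers (Radhakrishnan and Ta-Shma, 2000). Lemma 3.9 follows the quantile idea of Ermon et al. (2013). Lemma 3.11 is a standard conductance argument (Sinclair and Jerrum, 1989; Mihail, 1989). Making a sampler exact through a rare brute-force branch is also a known device, and Afshani and Phillips use a version of it.

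## 6 Discussion

**Limitations of the black-box model.** We assume exact retrieval. The lower bound concerns algorithms that see the query only through the oracle, so it does not cover methods that modify the vectors. It also uses arbitrary three-valued queries, which require high dimension.

A version survives in dimension $d$. Take $x_t=(1,t,\dots,t^{d-1})$ and $f(x,q)=\max(0,q\cdot x)$. Every nonnegative function with at most $(d-1)/2$ nonzero values arises from some $q$: interpolate on the support $\{t_i\}$ and subtract a large multiple of $\prod_i(t-t_i)^2$. For $\rho=1$, Lemma 3.6(b) with a single $K\in[P,2P)$ then forces cost at least $\min(d,\sqrt n)/L^{O(1)}$.

**Opportunities for sharper bounds.** Our results are asymptotic, and the constants are too large for direct use. The layouts are random and good with high probability, but we do not certify them. For exact sampling we determine the replication only up to a constant factor. It remains open whether exact sampling attains the exponent $1/\Lambda_\rho$ with only polylogarithmic loss.

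## A Deferred proofs

### A.1 The covering problem (Proposition 3.1)

The integral of $w$ is $3/2$. Integrating (1) over $u$ gives $(\lambda-1)^2-1\le3\rho$, so $\Lambda_\rho\le\sqrt{3\rho}+2$.

For the other direction, let $\lambda=\sqrt{3\rho}-3$, which we may assume is at least $2$. Give $[0,\lambda]$ the density $\frac23(\lambda+3-m)$, whose total mass is $\lambda^2/3+2\lambda$. Cut it into disjoint intervals of mass $1$, the last possibly lighter, and put one point in each. Together with $m_1=1$, this uses at most $\lambda^2/3+2\lambda+2\le\rho$ points.

Let $1<u<\lambda-1$. The density is at least $\frac23(\lambda+2-u)$ on $[u-1,u+1]$, so the integral of $w(u-m)$ against it is at least $\lambda+2-u$. The sum over our points falls short of this integral by at most the total variation of $w$, which is $2$. So (1) holds.

For the small cases, letting $u\downarrow1$ in (1) shows $\Lambda_\rho\le\rho+1$. The choices $(1)$, $(1,2)$ and $(1,2,2)$ make $2$, $3$ and $7/2$ feasible.

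Finally, suppose $\rho=3$ and $\lambda>7/2$. For $1<u<2$, condition (1) requires $w(u-m_2)+w(u-m_3)\ge\lambda-2>1$. Both terms must be positive, which forces $m_2,m_3\le2$. At $u=5/2$, the left side of (1) is then at most $1<\lambda-u$, a contradiction. ∎

### A.2 Random partitions (Lemma 3.3)

In each partition, assign the elements to buckets independently and uniformly. For fixed $(\mathcal T_i)_{i\in I}$, the count $Z$ is binomial with mean $n\prod_I|\mathcal T_i|/M_i$. The Chernoff bound gives $\Pr(Z\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EZ$.

If $\sum_I|\mathcal T_i|=a$, the claim therefore fails with probability at most $n^{-3a}$. There are at most $\rho n\le n^2$ buckets, so at most $n^{2a}$ such choices. The total failure probability is at most $\sum_{a\ge1}n^{-a}\le2/n$. ∎

### A.3 Choosing thresholds (Lemma 3.9)

Fix $1\le j<L$ and let $p=2^j/M_j\ge4^{-r}/32$. Let $V$ be the largest value in a uniform bucket of level $j$, or $0$ if the bucket is empty. Lemma 3.8, applied to the top $2^j$ elements, gives $\Pr(V\ge f_{2^j})\ge\frac78p$. A union bound gives $\Pr(V>f_{2^{j-1}})\le\frac12p$.

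Draw $m=\Theta(p^{-1}\log(L/\gamma))$ independent copies of $V$, and let $v_j$ be the $\lceil\frac23mp\rceil$-th largest. By Chernoff bounds, with probability $1-\gamma$ we have $f_{2^j}\le v_j\le f_{2^{j-1}}$ for all $j$.

Let $\bar v_j$ be the least grid value that is at least $v_j$, and set $\theta_j=\min(\theta_{j-1},\bar v_j)$. The $\bar v_j$ are independent, and their distribution functions are binomial tails. On the event above,
$$f_{2^j}\le\theta_j\le2f_{2^{j-1}}+2^{-L}f_1.$$
The left inequality gives $|A_j|\le2^j$, and $|A_L|\le2^L$ is trivial. Monotonicity gives $\sum_i2^if_{2^i}\le2F$, so
$$\sum_{j=1}^L2^j\theta_{j-1}\le2f_1+8\sum_i2^if_{2^i}+2f_1\le20F.\qquad∎$$

### A.4 Contraction of the walk (Lemma 3.11)

Add a dummy entry $\bot$ to both ends of every nonempty chain, and set $v_\bot=0$. Let $\mathcal E$ be the multiset of consecutive pairs in the extended chains. Each $x\in A_j$ occurs in $2D'$ pairs, so
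$$\sum_{(x,y)\in\mathcal E}(v_x-v_y)^2=2D'\big(\|v\|^2-\langle vN,v\rangle\big),\qquad\sum_{(x,y)\in\mathcal E}(v_x+v_y)^2\le4D'\|v\|^2.$$

By (∗), any $B\subseteq A_j$ meets at least $\frac34D'|B|$ chains. Each of them has at least two pairs with exactly one entry in $B$, so there are at least $D'|B|$ such pairs. Apply this to $B=\{x:v_x^2>t\}$ and integrate over $t>0$:
$$D'\|v\|^2\le\sum_{\mathcal E}|v_x^2-v_y^2|\le\Big(\sum_{\mathcal E}(v_x-v_y)^2\Big)^{1/2}\big(4D'\|v\|^2\big)^{1/2}.$$
It follows that $\langle vN,v\rangle\le\frac78\|v\|^2$.

The matrix $N$ is nonnegative with row and column sums at most $1$, so $\|vN\|\le\|v\|$. Therefore
$$\|vU\|^2=\tfrac14\big(\|v\|^2+2\langle vN,v\rangle+\|vN\|^2\big)\le\tfrac{15}{16}\|v\|^2.$$
The bound on $e_x$ follows from $\|\mathbf 1\|_2\le\sqrt n$. ∎
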